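# Convex corrections of nonparametric estimates: which derivatives can be preserved?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preliminary estimate of a convex function is often made convex in a second step. We determine how much of its accuracy can be guaranteed to survive this step. The losses considered are the $L^p$-norms, $1\le p\le\infty$, of the error and of its first two derivatives on a bounded convex domain. A family of losses is called compatible if one correction increases each of them by at most a constant factor, for every Lipschitz preliminary estimate and every convex target. We find all compatible families in every dimension. On an interval an explicit correction preserves the accuracy of the function and of its derivative in all $L^p$-norms, together with that of the second derivative in total variation, and none of the remaining losses can be added. With two or more covariates a loss involving a derivative is compatible with no other loss. The losses without derivatives are always compatible, and this follows from a dimension-free inequality for the whole distribution of the error under log-concave designs. In Gaussian regression the same classification describes when convex estimates dominate all Lipschitz estimates up to a constant.

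AMS Subject classification: 62G05, 62G08, 41A29

Keywords and Phrases: nonparametric regression, convexity, derivative estimation, convex rearrangement, simultaneous approximation, log-concave measure

## 1 Introduction

When theory prescribes a convex relationship, the derivatives of the curve usually have a meaning of their own. The slope of a cost function is the marginal cost, and the second derivative of a call price with respect to the strike is proportional to the state price density [see Aït-Sahalia and Duarte (2003)]. One would therefore like a single convex estimate which is reliable for the function and for its derivatives. Convexity can be imposed directly by least squares [see Hildreth (1954), Groeneboom, Jongbloed and Wellner (2001) or Seijo and Sen (2011)]. A more flexible strategy is to start from any unconstrained estimate and to correct it afterwards.

Birke and Dette (2007) proposed such a correction for one covariate. They rearrange the estimated derivative and integrate the result, and they obtain first order equivalence with the initial estimate at points of positive curvature. Flat regions raise separate questions for rearrangements [see Dette, Kroll and Volgushev (2026)]. For monotone functions Chernozhukov, Fernández-Val and Galichon (2009) gave a finite sample guarantee: rearrangement does not increase any $L^p$-error, whatever the initial estimate and the target. The unsmoothed version of the Birke–Dette method thus preserves the accuracy of the derivative. It can, however, increase the error of the function by an arbitrary factor.

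Other corrections protect other losses. The greatest convex minorant works in every dimension and does not increase the uniform error [see Aguilera, Forzani and Morin (2010) and Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021)]. A projection does not increase the error in the Hilbert norm which defines it [see Mammen, Marron, Turlach and Wand (2001)]. These results, which are the closest to ours, do not say whether one correction can protect both the function and its derivatives. Aguilera, Forzani and Morin (2010) also remark that the route through the derivative is confined to one dimension, but give no theorem to this effect.

In this paper we answer the question for all $L^p$-losses of derivatives up to order two. For one covariate we construct a correction which keeps the errors of the function and of the first derivative in all $L^p$-norms, and the error of the second derivative in total variation, up to an absolute constant. This list is maximal. For two or more covariates no correction can protect the gradient in two different $L^p$-norms, or the gradient together with the function, and the same holds for the Hessian. In particular no multivariate correction has the error reducing property of the Birke–Dette method, even up to a constant. If derivatives are given up, one correction protects all $L^p$-norms and even the tail probabilities of the error.

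Approximants which are nearly optimal in several norms have been studied for linear spaces [see Brown and Lucier (1994) or Kislyakov and Kruglyak (2013)]. We are not aware of a classification of the present type for convex functions.

Section 2 contains the classification and the univariate estimate. Section 3 describes the obstruction and the multivariate correction, and Section 4 compares the results with existing methods. The proofs are collected in an Appendix.

## 2 Convex estimation with several losses

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, let $\mu$ be the uniform distribution on $\Omega$, and let $\mathcal C$ be the set of convex functions $\Omega\to\mathbb R$. Consider the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $m\in\mathcal C$, the $X_i$ have law $\mu$, the $\varepsilon_i$ are standard normal, and all these variables are independent.

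A *loss* is a pair $(j,p)\in\{0,1,2\}\times[1,\infty]$. It assigns to an error $u$ the norm $\|D^ju\|_p$ of its $j$th distributional derivative in $L^p(\mu)$. Since convex functions may have kinks, $\|D^2u\|_1$ is understood as total variation. A norm is infinite if the derivative does not belong to the corresponding space. A *correction* is a Borel map from the Lipschitz functions on $\Omega$ into $\mathcal C$, where both sets carry the topology of locally uniform convergence.

A single loss is always protected by a nearly best convex approximation. The following theorem, our main result, treats all other families.

**Theorem 2.1.** *Let $n\ge1$ and let $\mathcal L$ be a family of at least two losses. The following statements are equivalent.*

*(a) There exist a correction $T$ and a constant $K$ such that*

$$\|D^j(Tf-m)\|_p\le K\,\|D^j(f-m)\|_p\tag{2.2}$$

*for all Lipschitz functions $f$, all $m\in\mathcal C$ and all $(j,p)\in\mathcal L$.*

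*(b) There exists a constant $K$ such that for every estimate $\hat m$ in model (2.1) with Lipschitz realizations there is a convex estimate $\tilde m$ satisfying*

$$\mathrm E_m\|D^j(\tilde m-m)\|_p\le K\,\mathrm E_m\|D^j(\hat m-m)\|_p$$

*for all $m\in\mathcal C$ and all $(j,p)\in\mathcal L$.*

*(c) Either $d\ge2$ and $\mathcal L\subset\{0\}\times[1,\infty]$, or $d=1$ and $\mathcal L$ is contained in one of the families*

$$\mathcal L_1=\big(\{0,1\}\times[1,\infty]\big)\cup\{(2,1)\},\qquad \mathcal L_2=\{2\}\times[1,\infty].$$

We call $\mathcal L$ *compatible* if (a) holds. Statement (a) is deterministic and applies to any problem in which a convex function is estimated. It is unaffected if $\mu$ is given a density bounded away from zero and infinity. Statement (b) shows that access to the original data does not enlarge the list.

We now construct the correction for $\mathcal L_1$. Let $f$ be Lipschitz on $\Omega=(0,1)$. Least squares gives accurate values but may misplace kinks. The greatest convex minorant gives accurate slopes but is pulled down by narrow dips of $f$. We use the first method to locate the dips, fill them with gentle slopes, and then apply the second.

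*Step 1.* Let $g$ be the $L^2$-projection of $f$ onto the convex functions, and put

$$\rho=g-f,\qquad H(t)=\int_0^t(t-x)\rho(x)\,dx .$$

*Step 2.* A *dip* is a pair $(\nu,I)$, where $\nu\in\mathbb Z$ and $I$ is a component of the open set $\{H>0,\ \rho>2^{\nu-1}\}$ with $\sup_I\rho>2^\nu$. Define

$$w(x)=\sup_{(\nu,I)}\,2^{\nu+1}\Big(1-\frac{\operatorname{dist}(x,I)}{|I|}\Big)_+ ,\tag{2.3}$$

where the supremum runs over all dips and is zero if there are none.

*Step 3.* Let $Tf$ be the greatest convex minorant of $f+w$.

For a preliminary estimate $\hat m$ the new convex estimate is $\hat m_C=T\hat m$. It involves no additional bandwidth and no starting point of integration.

**Theorem 2.2.** *The map $T$ is a correction. For every Lipschitz function $f$ and every convex function $m$ on $(0,1)$ it satisfies (2.2) for all $(j,p)\in\mathcal L_1$, with $K=1000$.*

No smoothness or curvature of $m$ is required, so linear pieces and kinks are included. At a point of positive curvature of a strictly convex target the correction is eventually inactive.

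**Corollary 2.3.** *Let $m$ be continuous and strictly convex on $[0,1]$, and twice continuously differentiable near $x\in(0,1)$ with $m''(x)>0$. Let $\hat m$ be a sequence of Lipschitz estimates such that, in probability, $\hat m\to m$ uniformly on $(0,1)$ and $\hat m''\to m''$ uniformly on a neighbourhood of $x$. Then there is a neighbourhood $V$ of $x$ such that*

$$P(\hat m_C=\hat m\text{ on }V)\to1 .$$

Every limit law for $\hat m$ or its derivatives at $x$ therefore carries over to $\hat m_C$. This includes the asymptotic normality of kernel estimates.

**Remark 2.4.** The constants in this paper have not been optimized. Unlike the estimate of Birke and Dette (2007), $\hat m_C$ need not be differentiable where it differs from $\hat m$.

## 3 Further discussion

The negative part of Theorem 2.1 holds in a strong form: keeping one error bounded prevents the other from converging to zero.

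**Theorem 3.1.** *Let $(j,p)$ and $(l,q)$ be losses satisfying one of the conditions*

*(i) $d\ge2$ and $j<l$;*

*(ii) $d\ge2$, $j=l\ge1$ and $p<q$;*

*(iii) $d=1$, $j\le1$, $l=2$ and $q>1$.*

*Then there exist $f_N,g_N,h_N\in C^\infty(\mathbb R^d)$, with $g_N$ and $h_N$ convex, such that*

$$\|D^j(f_N-g_N)\|_p\to0,\qquad \sup_N\|D^l(f_N-h_N)\|_q<\infty,$$

*while every sequence $k_N\in\mathcal C$ with $\sup_N\|D^l(k_N-h_N)\|_q<\infty$ satisfies*

$$\liminf_{N\to\infty}\|D^j(k_N-g_N)\|_p>0 .$$

For $d\ge2$ the function $f_N$ is a convex function of $x_2$ with a fine ripple. It can be made convex by removing the ripple, which is cheap in the first loss, or by adding $x_1^2$, which is cheap in the second. The proof shows that there is no compromise between these two repairs.

The theorem concerns guarantees valid for all preliminary estimates. It does not exclude that a convex estimate attains the minimax rates for several losses over a fixed smoothness class.

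We turn to losses without derivatives, where considerably more is true than Theorem 2.1 requires. In the next result $\Omega$ may be unbounded and $f$ need not be integrable.

**Theorem 3.2.** *Let $\mu$ be a probability measure with a positive log-concave density on an open convex set $\Omega\subset\mathbb R^d$. There is a Borel map $S:L^0(\mu)\to\mathcal C$ such that for all $f\in L^0(\mu)$, $m\in\mathcal C$, $t>0$ and integers $r\ge1$*

$$\mu\big(|Sf-m|>17rt\big)\le145\sum_{a=0}^\infty2^{-ra}\,\mu\big(|f-m|>2^{-a}t\big).\tag{3.1}$$

*If $\mu$ is uniform, $S$ can be chosen to satisfy in addition*

$$\mu\big(|Sf-m|>17(d+1)t\big)\le145\,\mu\big(|f-m|>t\big).\tag{3.2}$$

Integrating (3.1) against $pt^{p-1}dt$ with $r=\lceil p\rceil+1$ gives

$$\|Sf-m\|_p\le17(p+2)\,290^{1/p}\,\|f-m\|_p,\qquad0<p<\infty,\tag{3.3}$$

with a constant depending neither on $d$ nor on $\mu$. In the uniform case (3.2) yields

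$$\int\Lambda(|Sf-m|)\,d\mu\le145\int\Lambda\big(17(d+1)|f-m|\big)\,d\mu$$

for every continuous nondecreasing $\Lambda\ge0$, including bounded and nonconvex loss functions. It also yields (2.2) for $j=0$ and all $p\in[1,\infty]$, with $K=2465(d+1)$. Theorem 3.2 is an existence result, and we do not claim an efficient algorithm for $S$.

## 4 Examples

### 4.1 Three classical corrections

None of the usual univariate corrections satisfies Theorem 2.2, with any constant.

Let $m=0$ and $f(x)=\sin(2\pi Nx)$. The increasing rearrangement of $f'$ is $-2\pi N\cos\pi x$. The unsmoothed convex rearrangement is therefore $c-2N\sin\pi x$, and its $L^p$-error is at least of order $N$ for every $c$.

Let $m=0$ and $f(x)=-(1-N|x-\frac12|)_+$ with $N\ge2$. The greatest convex minorant is $2|x-\frac12|-1$. It multiplies the $L^p$-error by $(N/2)^{1/p}$.

Finally let $m(x)=N|x|$ and $f(x)=m(x)+\sin\pi x$ on $(-1,1)$. If $g$ is the least squares correction, then $g-m$ is the projection of $\sin\pi x$ onto $\mathcal C-m$. These sets increase with $N$, and their elements are convex on each half of the interval. Among all functions with this property, the closest to $\sin\pi x$ equals $\sin\pi x$ on $(-1,0)$ and $2/\pi$ on $(0,1)$. Bridging its jump by a steep segment to the left of $0$ shows that it lies in the closure of the union of the sets. Hence $g-m$ converges in $L^2$ to a function with a jump. It follows that $\|g'-m'\|_p\to\infty$ for every $p>1$, although $f'-m'$ does not depend on $N$.

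### 4.2 State price densities and multivariate rearrangements

For a call price curve, Theorem 2.2 gives one convex fit which retains the accuracy of the prices and of their slopes, and that of the state price measure in total variation. By Theorem 3.1(iii), total variation cannot be replaced by the $L^2$-distance of the densities.

A natural multivariate version of the Birke–Dette method replaces $\nabla\hat m$ by the gradient of a convex function with the same distribution [see Brenier (1991)]. By Theorem 3.1(ii) this correction, like any other, can satisfy (2.2) with $j=1$ for at most one exponent $p$.

## 5 Appendix: Proofs

We write $\operatorname{osc}_Pu=\sup_Pu-\inf_Pu$, and $3I$ for the interval concentric with $I$ and three times as long.

### 5.1 Proof of Theorem 2.2.

The description of $g$ through $H$ in the first lemma is the continuous form of the characterization in Groeneboom, Jongbloed and Wellner (2001). The use of dyadic levels in the second is borrowed from the truncation method of Maz'ya (1985).

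**Lemma A.1.** *We have $H\ge0$, and $\rho=0$ almost everywhere on $\{H=0\}$. Let $P$ be a component of $\{H>0\}$. Then $g$ is affine on $P$. If $m$ is convex on $P$, $e=f-m$ and $\varphi=m-g$, then*

$$\operatorname{osc}_P\varphi\le2\operatorname{osc}_Pe,\qquad\sup_P|\rho|\le3\operatorname{osc}_Pe,\tag{5.1}$$

$$\|\rho\|_{L^p(P)}\le59\,\|e\|_{L^p(P)},\qquad1\le p\le\infty.\tag{5.2}$$

**Lemma A.2.** *The function $w$ is Lipschitz and $w\ge\rho$. If $m$ is convex on $(0,1)$, $e=f-m$ and $1\le p\le\infty$, then*

$$\|w\|_p\le12\|\rho\|_p,\qquad\|w'\|_p\le108\|e'\|_p,\qquad\|w''\|_1\le320\|e''\|_1 .$$

The lemmas are proved below. Put $F=f+w$ and $k=Tf$. Since $g$ is convex and $g\le F$, we have $g\le k\le F$, and so $|k-f|\le|\rho|+w$. Combining (5.2) over all components gives $\|\rho\|_p\le59\|e\|_p$. Therefore

$$\|k-m\|_p\le(1+13\cdot59)\|e\|_p=768\|e\|_p .$$

The function $F-k$ is Lipschitz and nonnegative. On each component $G$ of $\{k<F\}$ the function $k$ is affine, and $F-k$ vanishes at the endpoints of $G$. Outside these components $k'=F'$ almost everywhere.

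Let $p<\infty$ and $e'\in L^p$. On $G$ the function $\theta=p|k'-m'|^{p-1}\operatorname{sign}(k'-m')$ is nonincreasing and integrable. Hence $\int_G\theta\,(F-k)'\ge0$. Integrating the inequality $|F'-m'|^p\ge|k'-m'|^p+\theta\,(F-k)'$ gives the familiar contraction property of isotonic regression, and so

$$\|k'-m'\|_p\le\|F'-m'\|_p\le109\|e'\|_p .$$

The case $p=\infty$ follows in the limit.

Now let $\|e''\|_1<\infty$. Regarded as a function on $\mathbb R$, $(F-k)1_G$ has a second derivative of total mass zero. It equals $F''$ on $G$ and has nonnegative atoms at the endpoints. Its total variation is thus $2(F'')_-(G)\le2|F''-m''|(G)$. Summing over $G$, we obtain

$$\|k''-m''\|_1\le3\|F''-m''\|_1\le963\|e''\|_1 .$$

It remains to note that $T$ is Borel. The functions $\rho$ and $H$ depend continuously on $f\in L^2$, in the locally uniform topology. Every dip is specified by $\nu$ and a rational point of $I$ at which $\rho>2^\nu$, and the endpoints of $I$ are semicontinuous functions of $f$. So (2.3) is a countable supremum of Borel functions of $f$. Step 3 is continuous in the uniform norm. $\square$

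### 5.2 Proof of Lemma A.1.

As $g$ is the projection onto a convex cone, $\int\rho g=0$ and $\int\rho\psi\ge0$ for every convex $\psi\in L^2$. Taking for $\psi$ the functions $(t-x)_+$ and the affine functions shows that $H\ge0$ and $H(1)=H'(1)=0$. Consequently $H'$ vanishes at every zero of $H$, and $\rho=H''$ vanishes almost everywhere on $\{H=0\}$.

For a compact interval $J\subset(0,1)$ put $\psi(x)=\int_J(t-x)_+\,g''(dt)$. Then $g-\psi$ is convex, so that $\int_JH\,dg''=\int\rho\psi\le0$. Thus $g$ is affine on $P=(a,b)$.

Since $H=H'=0$ at $a$ and $b$, the function $\rho$ is orthogonal to the affine functions on $P$, and $\int_P\rho(x)(t-x)_+dx=H(t)\ge0$ for $t\in P$. In particular $\rho(a+)\ge0$ and $\rho(b-)\ge0$. Because $\rho=-\varphi-e$, we also have

$$\int_P\varphi=-\int_Pe,\qquad\int_P\varphi\psi\le-\int_Pe\psi\tag{5.3}$$

for every convex piecewise linear $\psi$.

For (5.1) we may assume that $e$ is bounded on $P$. Then

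$$\sup_P\varphi=\max\{\varphi(a+),\varphi(b-)\}\le-\inf_Pe .$$

By (5.3) the nonnegative concave function $\sup_P\varphi-\varphi$ has mean at most $\operatorname{osc}_Pe$. Its supremum is at most twice its mean, which proves the first inequality. The second follows because $\rho$ has mean zero and oscillation at most $3\operatorname{osc}_Pe$.

For (5.2) we rescale so that $P=(0,1)$, and assume $\epsilon=\|e\|_1<\infty$. Put $A=-\inf\varphi$ and $u=\varphi+A$. This function is convex and nonnegative, and it vanishes at some $x_0\in[0,1]$, possibly as a limit. By (5.3), $|\int u-A|\le\epsilon$.

Let $\Psi(x)=\frac32(x_0-x)/x_0$ for $x<x_0$ and $\Psi(x)=\frac32(x-x_0)/(1-x_0)$ for $x>x_0$. Then $\Psi$ is convex and $\int\Psi=\frac34$. On $(0,x_0)$ the ratio $u(x)/(x_0-x)$ is nonincreasing, whence $\int_0^{x_0}xu\le\frac{x_0}3\int_0^{x_0}u$. Together with the same argument on $(x_0,1)$ this gives $\int u\le\int u\Psi$. Therefore

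$$A-\epsilon\le\int u\Psi\le\tfrac34A+\tfrac32\epsilon .$$

As also $A\ge-\epsilon$, we have $|A|\le10\epsilon$.

Let $e^*$ be the decreasing rearrangement of $|e|$, and note that $t\epsilon\le\int_0^te^*$. For $t\le\frac12$ we apply (5.3) with $\psi(x)=(2-x/t)_+$ and obtain

$$\int_0^tu\le2\int_0^{2t}|e|+2At\le24\int_0^te^* .$$

For $t>\frac12$ the final bound follows from $\int u\le11\epsilon$. Since $u$ is nonincreasing on $(0,x_0)$, the Hardy–Littlewood–Pólya principle [see Bennett and Sharpley (1988), Chapter 2] gives $\|u1_{(0,x_0)}\|_p\le24\|e\|_p$. The same holds on $(x_0,1)$. Hence $\|\varphi\|_p\le58\|e\|_p$, and (5.2) follows. $\square$

### 5.3 Proof of Lemma A.2.

The trapezoid in (2.3) belonging to a dip $(\nu,I)$ is supported in the closure of $3I$. Its slope has absolute value $\sigma(\nu,I)=2^{\nu+1}/|I|$ on a set of length $2|I|$ and vanishes elsewhere.

*First derivative.* Fix a component $P=(a,b)$ of $\{H>0\}$, and put $\lambda=|P|^{-1}\int_P|e'|$, which we may assume finite. Then $\operatorname{osc}_Pe\le\lambda|P|$. Consider the dips with $I\subset P$.

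If $|I|>|P|/2$, then (5.1) gives $\sigma(\nu,I)\le12\lambda$. All these trapezoids vanish outside $3P$.

If $I=(\alpha,\beta)$ has length at most $|P|/2$, then $b-\beta\ge|P|/4$ or $\alpha-a\ge|P|/4$. Suppose the former holds; the other case is symmetric. Then $\rho(\beta)=2^{\nu-1}$. Let $\beta'$ be the last point of $I$ with $\rho(\beta')=2^\nu$, and put $J=(\beta',\beta)$. By convexity and (5.1), $\varphi'\le8\lambda$ on $J$. Consequently

$$2^{\nu-1}=\int_J(\varphi'+e')\le\int_J(|e'|+8\lambda).$$

For $p<\infty$ Hölder's inequality yields

$$\sigma(\nu,I)^p\,|I|\le4^p\int_J(|e'|+8\lambda)^p .\tag{5.4}$$

We have $J\subset I$ and $2^{\nu-1}<\rho<2^\nu$ on $J$. The intervals $J$ belonging to different dips are therefore disjoint. The two cases together also show that

$$\sigma(\nu,I)\le36\,\|e'\|_{L^\infty(P)}\quad\text{for all dips with }I\subset P.\tag{5.5}$$

With $m=0$, (5.5) shows that the trapezoids are uniformly Lipschitz. It also shows that $\nu$ is bounded above and that each $\nu$ occurs in finitely many dips. Thus $w$ is Lipschitz and is the uniform limit of maxima $\tilde w$ of finitely many trapezoids.

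Almost everywhere $\tilde w'$ is the slope of one of the trapezoids. Summing (5.4), and using $\||e'|+8\lambda\|_{L^p(P)}\le9\|e'\|_{L^p(P)}$, we find

$$\int|\tilde w'|^p\le\sum_P(3\cdot12^p+2\cdot36^p)\int_P|e'|^p\le3\cdot36^p\,\|e'\|_p^p .$$

Lower semicontinuity gives $\|w'\|_p\le108\|e'\|_p$. The case $p=\infty$ is contained in (5.5).

*Values.* If $H(x)>0$ and $2^\nu<\rho(x)\le2^{\nu+1}$, then $w(x)\ge2^{\nu+1}$. Hence $w\ge\rho$ almost everywhere, and everywhere by continuity. If $w(x)>s>0$, then $x\in3I'$ for a component $I'$ of $\{\rho>s/4\}$. Therefore $\mu(w>s)\le3\mu(\rho>s/4)$, which implies $\|w\|_p\le12\|\rho\|_p$.

*Second derivative.* Let $\|e''\|_1<\infty$, fix $P$ and put $v_P=|e''|(P)$. After adding a linear function to $m$ we have $|e'|\le v_P$ on $P$. By (5.5) every dip in $P$ has $\sigma\le36v_P$.

Call a dip *terminal* if $\sup_I\rho\le2^{\nu+1}$. The intervals of terminal dips are disjoint. Every dip $(\nu,I)$ contains a terminal dip $(\nu',I')$, in the sense that $\nu'\ge\nu$ and $I'\subset I$, and then $\sigma(\nu,I)\le2^{\nu-\nu'}\sigma(\nu',I')$. A terminal dip lies in at most one dip of each level. So the sum of $\sigma$ over all dips in $P$ is at most twice the sum over the terminal ones.

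Take finitely many terminal dips in $P$, with intervals $I_1<\dots<I_L$ and slopes $\sigma_1,\dots,\sigma_L$. For $i<L$ the final descent of $\rho$ in $I_i$ contains a point $y_i$ with $\rho'(y_i)\le-\sigma_i/4$. The initial ascent in $I_{i+1}$ contains a point $z_i$ with $\rho'(z_i)>0$. The intervals $[y_i,z_i]$ are disjoint. Since $\rho''=-m''-e''\le|e''|$ on $P$, we get $\sum_{i<L}\sigma_i\le4v_P$, and so $\sum_{i\le L}\sigma_i\le40v_P$. Summing over $P$ gives

$$\sum_{(\nu,I)}\sigma(\nu,I)\le80\|e''\|_1 .$$

The concave kinks of a trapezoid have total size $2\sigma$, and taking a maximum does not create or enlarge concave kinks. On $\mathbb R$ the measure $\tilde w''$ has total mass zero, so its total variation is at most $4\sum\sigma\le320\|e''\|_1$. This bound passes to $w$. $\square$

### 5.4 Proof of Corollary 2.3.

There is $r>0$ such that $f=\hat m$ is convex on $U=(x-4r,x+4r)\subset(0,1)$ with probability tending to one. By (5.1), every component $P=(a,b)$ of $\{H>0\}$ satisfies

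$$m(a)+m(b)-2m\Big(\frac{a+b}2\Big)\le8\|f-m\|_\infty .$$

By strict convexity and compactness, all components are shorter than $r$ with probability tending to one.

Suppose both events occur. No component lies in $U$, since (5.1) with $f$ in place of $m$ would give $\rho=0$, and hence $H=0$, on it. Thus no interval $3P$ meets $V=(x-r,x+r)$. On $V$ we have $H=0$, $g=f$ and $w=0$. The assertion follows from $g\le Tf\le f+w$. $\square$

### 5.5 Proof of Theorem 3.1.

After a translation and a dilation we may assume $[-2,2]^d\subset\Omega$. Put $\tau=1/N$ and suppress the index $N$. Constants $C$ do not depend on $N$. In all cases $h=f+x_1^2$, so that $\|D^l(f-h)\|_q$ is constant. Once $\|D^j(f-g)\|_p\to0$ has been checked, it suffices to exclude convex functions $k$ for which $v=k-f$ satisfies

$$\|D^jv\|_p\to0,\qquad\|D^lv\|_q\le C\tag{5.6}$$

along a subsequence.

*Cases (i) and (ii).* We choose a width $s$ and an exponent $\kappa$ as follows:

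$$\text{(i)}\quad s=1,\quad j<\kappa<l;\qquad\qquad\text{(ii)}\quad s=\tau,\quad l-\tfrac1p<\kappa<l-\tfrac1q .$$

Put $\delta=\tau^{\kappa/2}$. Since $0<\kappa<2$, we have $\tau\le\delta\to0$. In both cases

$$\delta^2\tau^{-j}s^{1/p}\to0,\qquad\delta^{-2}\tau^{l}s^{-1/q}\to0 .\tag{5.7}$$

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $|\zeta''|\le1$, and define

$$\omega(x_2)=\sum_{i=0}^{s/\tau-1}\zeta''\Big(\frac{x_2}\tau-i\Big),\qquad g=Mx_2^2,\qquad f=g+\delta^2\cos\Big(\frac{x_1}\delta\Big)\omega(x_2).$$

The function $h$ depends only on $(x_1,x_2)$ and has $\partial_1^2h\ge1$. It is therefore convex if $M=M_N$ is large enough. Moreover,

$$\|D^j(f-g)\|_p\le C\delta^2\tau^{-j}s^{1/p}\to0 .$$

Let $\phi$ be a smooth probability density in the variables $x'=(x_1,x_3,\dots,x_d)$, compactly supported in $(-1,1)^{d-1}$. The function

$$\Theta(x)=\frac1s\,1_{(0,s)}(x_2)\,\phi(x')\Big\{1+\cos\Big(\frac{x_1}\delta\Big)\omega(x_2)\Big\}$$

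is nonnegative. Convexity of $k$ in $x_1$ gives $\int k\,\partial_1^2\Theta\,dx\ge0$. As $\int\omega=0$, it follows that

$$\int v\,\partial_1^2\Theta\,dx\ \ge\ -\int\Theta\,\partial_1^2f\,dx=\int\phi\cos^2\Big(\frac{x_1}\delta\Big)dx'\int_0^1(\zeta'')^2\ \longrightarrow\ \frac12\int_0^1(\zeta'')^2>0 .\tag{5.8}$$

The left side of (5.8) equals $A_1+A_2$, where

$$A_1=\frac1s\int_0^sV(x_2)\,dx_2,\qquad V(x_2)=\int v\,\partial_1^2\phi\,dx',$$

$$A_2=\frac1s\int v\;\partial_1^2\Big\{\phi\cos\Big(\frac{x_1}\delta\Big)\Big\}\,\omega(x_2)\,dx .$$

Since $l\in\{1,2\}$, the function $\omega$ is $\tau^l$ times the $l$th derivative of a smooth function which is supported in $(0,s)$ and bounded uniformly in $N$. We integrate by parts $l$ times in $x_2$ and apply Hölder's inequality on the strip $0<x_2<s$. By (5.6) and (5.7),

$$|A_2|\le C\delta^{-2}\tau^ls^{-1/q}\|D^lv\|_q\to0 .$$

Integrating by parts $j$ times in $x_1$ shows that $\|V\|_{L^1(0,1)}\le C\|D^jv\|_p\to0$. In case (i) this gives $A_1\to0$.

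In case (ii) we have $V'=\int\partial_2v\,\partial_1^2\phi\,dx'$. Integrating by parts $l-1$ times in $x_1$ shows that $\|V'\|_{L^q(0,1)}\le C\|D^lv\|_q\le C$. As $q>1$, the functions $V$ are equicontinuous on $[0,1]$. They tend to zero in $L^1$ and hence uniformly, so again $A_1\to0$. In both cases we have contradicted (5.8).

*Case (iii).* Let $\beta\ge0$ be smooth and $\tau$-periodic with mean one, and let it vanish outside a periodic set $G$ occupying a proportion $\tau$ of each period. Let $f$ be the periodic function of mean zero with $f''=2(\beta-1)$, and put $g=0$. Then $h''=2\beta\ge0$ and $\|f\|_\infty+\|f'\|_\infty\le C\tau$.

Convexity of $k$ gives $v''\ge2$ almost everywhere outside $G$. For a smooth probability density $\phi$ compactly supported in $(-1,1)$ we obtain

$$\int v\phi''=\int v''\phi\ge2\int_{G^c}\phi-C\tau^{1-1/q}\|v''\|_q\longrightarrow2 .$$

Since $j\le1$, the left side tends to zero by (5.6), which is a contradiction. $\square$

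### 5.6 Proof of Theorem 3.2.

Put $q_r=2^{-r}$, except that $q_r=0$ if $\mu$ is uniform and $r\ge d+1$. We use the convention $0^0=1$, and note that $q_{ra}\le q_r^a$ for integers $a\ge1$. A function is called *polyhedral* if it is the maximum of finitely many affine functions. The main step is the following truncation lemma, proved in Section 5.7.

**Lemma A.3.** *Let $g$ and $h$ be polyhedral, $s>0$ and $\epsilon=\mu(g>h+s)$. There is a polyhedral function $k$ with $h\le k\le\max(g,h)$ such that*

$$\mu(k<g)\le4\epsilon,\qquad\mu(k>h+rs)\le4q_r\epsilon\quad(r=1,2,\dots).$$

We also need a compactness property. *If $k_N\in\mathcal C$ and $\lim_{t\to\infty}\limsup_N\mu(|k_N|>t)=0$, then a subsequence converges locally uniformly.*

To see this, let $B$ be a ball whose closed concentric triple lies in $\Omega$. For suitable $t$ and large $N$, the set $\{|k_N|>t\}$ has Lebesgue measure less than $|B|/3$ in the triple. For each $x\in B$ there is then a vector $y$ such that $|k_N|\le t$ at $x-y$, $x+y$ and $x+2y$. Convexity gives $-3t\le k_N(x)\le t$. A locally bounded sequence of convex functions has a locally uniformly convergent subsequence [see Rockafellar (1970), Theorem 10.9].

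Let $\mathcal Q$ be the countable set of polyhedral functions with rational coefficients, and put

$$\Delta_f(t)=\inf_{g\in\mathcal Q}\mu(|f-g|>t).$$

This function is nonincreasing and tends to zero as $t\to\infty$. We show that some $k\in\mathcal C$ satisfies

$$\mu(|k-f|>8rt)\le144\sum_{a\ge0}q_r^a\,\Delta_f(2^{-a}t)\qquad\text{for all }t\in2^{\mathbb Z},\ r\ge1 .\tag{5.9}$$

The choice of levels below follows a standard device of interpolation theory [see Brudnyi and Krugljak (1991)].

Fix $N$ and put $\eta=\Delta_f+1/N$. Let $t_1=2^{-N}$, and let $t_{i+1}$ be the least power of two with $\eta(t_{i+1})\le\eta(t_i)/8$. Since $\eta\ge1/N$, the procedure stops at some index $L$, and we put $t_{L+1}=\infty$. With $\epsilon_i=\eta(t_i)$ we have

$$\epsilon_{i+1}\le\epsilon_i/8\quad(i<L),\qquad\epsilon_i\le8\eta(t)\quad\text{for }t\in2^{\mathbb Z},\ t<t_{i+1}.\tag{5.10}$$

Choose $g_i\in\mathcal Q$ such that $E_i=\{|f-g_i|>t_i\}$ has measure at most $\epsilon_i$.

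Put $k_L=g_L-t_L$. For $i=L-1,\dots,1$ let $k_i$ be given by Lemma A.3 with $g=g_i-t_i$, $h=k_{i+1}$ and $s=2t_{i+1}$. Let $W_i=\{k_i<f-2t_i\}$. We claim that

$$\mu(W_i)\le16\epsilon_i,\qquad\mu(k_i-k_{i+1}>2rt_{i+1})\le12q_r\epsilon_i,\tag{5.11}$$

the second inequality being asserted for $i<L$.

For $i=L$ we have $W_L\subset E_L$. For $i<L$,

$$\{g_i-t_i>k_{i+1}+2t_{i+1}\}\subset E_i\cup W_{i+1},$$

and by induction this set has measure at most $3\epsilon_i$. The lemma gives the second inequality. Since $W_i\subset E_i\cup\{k_i<g_i-t_i\}$, it also gives $\mu(W_i)\le13\epsilon_i$. This proves (5.11).

Let $t\ge t_1$ be a power of two, and choose $j$ with $t_j\le t<t_{j+1}$. As $k_1\ge k_j$,

$$\mu(f-k_1>2t)\le\mu(W_j)\le128\,\eta(t).$$

Moreover $k_j\le\max_{i\ge j}(g_i-t_i)\le f$ outside $\bigcup_{i\ge j}E_i$, so that

$$\mu(k_j>f)\le2\epsilon_j\le16\,\eta(t).$$

For $i<j$ write $t_{i+1}=2^{1-a}t$. The integers $a=a(i)\ge1$ are distinct. By (5.10), and by (5.11) with $ra$ in place of $r$,

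$$\mu\big(k_i-k_{i+1}>4ra2^{-a}t\big)\le96\,q_r^a\,\eta(2^{-a}t).$$

Since $k_1=k_j+\sum_{i<j}(k_i-k_{i+1})$ and $\sum_{a\ge1}4a2^{-a}=8$, the last three inequalities show that $k_1$ satisfies (5.9) for $t\ge2^{-N}$, with $\eta$ in place of $\Delta_f$.

Now let $N\to\infty$. The bound for $r=1$ allows us to apply the compactness property. By Fatou's lemma a limit of the functions $k_1$ satisfies (5.9).

The map $(f,k)\mapsto\mu(|k-f|>s)$ is lower semicontinuous on the Polish space $L^0(\mu)\times\mathcal C$, and $\Delta_f(t)$ is a Borel function of $f$. The pairs satisfying (5.9) therefore form a Borel set, and its sections over $f$ are nonempty and compact. Such a set admits a Borel selection $f\mapsto Sf$ [see Kechris (1995), Theorem 18.18].

Every $m\in\mathcal C$ is a pointwise limit of elements of $\mathcal Q$. Hence $\Delta_f(s')\le\mu(|f-m|>s)$ whenever $s'>s$. Given $t>0$, we apply (5.9) at the power of two in $(t,2t]$ and obtain

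$$\mu(|Sf-f|>16rt)\le144\sum_{a\ge0}q_r^a\,\mu(|f-m|>2^{-a}t).$$

The triangle inequality gives (3.1). In the uniform case the choice $r=d+1$ gives (3.2). $\square$

### 5.7 Proof of Lemma A.3.

We discard some affine pieces of $g$, selected by a finite-dimensional minimization. This is a variant of the dual problem of semi-discrete partial transport [see Aurenhammer, Hoffmann and Aronov (1998) and Caffarelli and McCann (2010)]. The disjointness of the interpolated sets is modelled on McCann (1997). No results from these papers are needed. We use only the inequality of Prékopa (1971),

$$\mu\big((1-\theta)A+\theta B\big)\ge\mu(A)^{1-\theta}\mu(B)^\theta,\tag{5.12}$$

valid for nonempty open convex sets $A,B\subset\Omega$ and $0<\theta\le1$.

Write $g$ as the maximum of distinct affine functions $\ell_i$, and let

$$C_i=\{x\in\Omega:\ \ell_i(x)>h(x),\ \ell_i(x)>\ell_j(x)\text{ for all }j\ne i\}.$$

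These sets are open and convex, and they partition $\{g>h\}$ up to a null set. From now on we keep only the indices with $C_i\ne\emptyset$. If there are none, $k=h$ will do. For distinct remaining indices the difference $\ell_i-\ell_j$ is not constant.

Fix $N$. For $1\le r\le N$ put $L_r=\min(1/q_r,N)$ and

$$u_{ir}(y)=\frac{\ell_i(y)-h(y)}r-s-\frac{|y|^2}N .$$

These functions are strictly concave and are positive only on a bounded set. The function

$$\Phi(c)=\sum_ic_i\,\mu(C_i)+\sum_{r\le N}L_r\int\max_i(u_{ir}-c_i)_+\,d\mu$$

is continuous and coercive on the orthant $\{c_i\ge0\}$. Let $c$ be a minimizer, and define

$$Y_{ir}=\{y\in\Omega:\ u_{ir}(y)>c_i,\ u_{ir}(y)-c_i>u_{jr}(y)-c_j\text{ for all }j\ne i\},\qquad M_i=\sum_{r\le N}L_r\,\mu(Y_{ir}).$$

The sets $Y_{ir}$ are open and convex, and equality in any of their defining inequalities occurs only on a null set. Hence $\partial\Phi/\partial c_i=\mu(C_i)-M_i$, and minimality gives

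$$M_i\le\mu(C_i),\quad\text{with equality if }c_i>0.\tag{5.13}$$

The sets

$$Z_i=\{z\in\Omega:\ \ell_i(z)>h(z)+s,\ \ell_i(z)-c_i>\ell_j(z)-c_j\text{ for all }j\ne i\}$$

are disjoint subsets of $\{g>h+s\}$. Let $x\in C_i$, $y\in Y_{ir}$ and $z=(1-\frac1r)x+\frac1ry$. The functions $\ell_i-h$ and $\ell_i-\ell_j$ are concave and are positive at $x$. Therefore

$$(\ell_i-h)(z)\ge\tfrac1r(\ell_i-h)(y)>s,\qquad(\ell_i-\ell_j)(z)\ge\tfrac1r(\ell_i-\ell_j)(y)>c_i-c_j .$$

This shows that

$$\big(1-\tfrac1r\big)C_i+\tfrac1rY_{ir}\subset Z_i .\tag{5.14}$$

If $M_i>0$, there is an $r$ with $L_r\mu(Y_{ir})\ge2^{-r}M_i$. If $q_r=2^{-r}$, then $\mu(Y_{ir})\ge4^{-r}M_i$, and (5.12)–(5.14) give $\mu(Z_i)\ge M_i/4$. If $q_r=0$, then $\mu$ is uniform and $r\ge d+1$. By (5.14) the set $Z_i$ then contains a translate of $(1-\frac1r)C_i$, and so

$$\mu(Z_i)\ge\big(1-\tfrac1r\big)^d\mu(C_i)\ge M_i/4 .$$

Summing over $i$ yields $\sum_iM_i\le4\epsilon$.

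Let $k$ be the maximum of $h$ and of those $\ell_i$ for which $c_i=0$. By (5.13),

$$\mu(k<g)\le\sum_{c_i>0}\mu(C_i)\le4\epsilon .$$

If $k(y)>h(y)+rs+r|y|^2/N$, then $u_{ir}(y)>c_i$ for some $i$. Apart from a null set, such points lie in $\bigcup_jY_{jr}$. Consequently, for $r\le N$,

$$\mu\big(k>h+rs+r|y|^2/N\big)\le4\epsilon/L_r .$$

Only finitely many functions $k$ can arise, so one of them occurs for infinitely many $N$. Letting $N\to\infty$ along these values proves the lemma. $\square$

### 5.8 Proof of Theorem 2.1.

Assume (c). For $d\ge2$ statement (a) follows from (3.2), and for $\mathcal L_1$ it follows from Theorem 2.2 after rescaling the interval. For $\mathcal L_2$, suppose that $f''$ is a locally finite measure. Let $k$ have second derivative $(f'')_+$, with value and right derivative zero at the midpoint of $\Omega$. Since $m''\ge0$, we have $|k''-m''|\le|f''-m''|$ as measures, which is (2.2) with $K=1$. For all other $f$ the right side of (2.2) is infinite, and we take $k=0$. This map is Borel, because the integrals of nonnegative test functions against $(f'')_+$ are countable suprema of expressions $\int f\psi''$.

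Statement (a) implies (b) with $\tilde m=T\hat m$.

Finally assume that (b) holds and (c) fails. Then $\mathcal L$ contains two losses satisfying one of the conditions of Theorem 3.1. Let $f_N,g_N,h_N$ be the functions given there. Choose $c_N>0$ so small that the laws of the sample under $m=c_Ng_N$ and $m=c_Nh_N$ differ by at most $\frac14$ on every event.

Apply (b) to the nonrandom estimate $\hat m=c_Nf_N$, and put $k=\tilde m/c_N$. By Markov's inequality the event

$$\|D^j(k-g_N)\|_p\le4K\,\|D^j(f_N-g_N)\|_p$$

has probability at least $\frac34$ under the first law. The event

$$\|D^l(k-h_N)\|_q\le4K\,\|D^l(f_N-h_N)\|_q$$

has probability at least $\frac34$ under the second law, and hence at least $\frac12$ under the first. Some realization $k_N\in\mathcal C$ therefore satisfies both inequalities. The resulting sequence contradicts Theorem 3.1. $\square$
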